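# A SHORT PROOF OF THE CUBIC BOUND FOR THE REGULARIZED GAP FUNCTION AT A NEWTON STEP

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a variational inequality over a closed convex set, with a continuously differentiable mapping whose Jacobian is positive definite near a solution. Taji (2008) proved that, if Newton's method converges quadratically there, then the regularized gap function after one Newton step is bounded by a multiple of the cube of the error before the step. We give a shorter proof under the same assumptions. One substitution in the Newton subproblem bounds the gap function by the product of the linearization error, which is at most of first order, and the projection residual, which is at most of second order. When the mapping is strongly monotone near the solution and the regularizing matrix is small enough, the same substitution shows that both line searches considered by Taji accept the unit step near the solution.

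**Keywords:** Nonlinear programming, variational inequality, Newton's method, regularized gap function, unit step size

## 1. Introduction

Let $S\subset\Re^n$ be nonempty, closed and convex, and let $F:\Re^n\to\Re^n$ be continuously differentiable. A point $x^*\in S$ solves the variational inequality defined by $F$ and $S$ if

$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all } y\in S. \tag{1.1}$$

Newton's method moves from $x$ to the point $N(x)\in S$ that satisfies

$$\left\langle F(x)+\nabla F(x)^T(N(x)-x),\,y-N(x)\right\rangle\ge 0\quad\text{for all } y\in S. \tag{1.2}$$

Its local quadratic convergence is classical [1, 5]. To obtain convergence from remote starting points, one adds a line search on a merit function [4, 6, 9]. It must then be checked that the line search does not shorten the step near the solution.

Taji, Fukushima and Ibaraki [9] took as merit function the regularized gap function $f$ of Fukushima [2]. Their check required $S$ to be polyhedral and the solution to be strictly complementary. Taji [8, Theorem 3.1] removed both requirements by showing that

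$$f(N(x))\le L'\|x-x^*\|^3 \tag{1.3}$$

on a neighborhood of $x^*$ where $\nabla F$ is positive definite and Newton's method converges quadratically. His proof has two stages. The first establishes the auxiliary estimate

$$f(u)\le\langle F(x^*),u-x^*\rangle+\bar L\|u-x^*\|^2. \tag{1.4}$$

The second takes $u=N(x)$ and controls the linear term by putting $y=x^*$ in (1.2). Ye, Li and Han [10, Lemma 5.3 and Theorem 7] follow the same two stages for an inexact quasi-Newton method.

In this note we prove (1.3), under the assumptions of [8], without passing through (1.4). We substitute for $y$ in (1.2) the maximizer that defines $f(N(x))$. The linear term of (1.4) then never arises, and the Cauchy–Schwarz inequality finishes the proof. The same substitution yields both unit step results of [8], under the additional assumptions of strong monotonicity and small regularization made there.

Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\|\cdot\|$ is the associated vector or operator norm, and $\nabla F$ is the transposed Jacobian of $F$. We fix a symmetric positive definite matrix $G$ and write $\|u\|_G=\langle u,Gu\rangle^{1/2}$. The projection onto $S$ in this norm is denoted by $\mathrm{Proj}_{S,G}$.

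## 2. Preliminaries

This section recalls the merit function and the algorithm. The regularized gap function [2] is

$$f(x)=\max_{y\in S}\left\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|_G^2\right\}. \tag{2.1}$$

Completing the square shows that the maximizer is

$$H(x)=\mathrm{Proj}_{S,G}\left(x-G^{-1}F(x)\right)\in S. \tag{2.2}$$

We call $x-H(x)$ the *projection residual*. We need two textbook facts about projections [1]: $\mathrm{Proj}_{S,G}$ is nonexpansive in the $G$-norm, and $H(x^*)=x^*$ for every solution $x^*$ of (1.1).

The mapping $F$ is *strongly monotone with modulus $\mu>0$* on a set if $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$ in that set. Given such a modulus, we put $c=\mu-\frac12\|G\|$.

The algorithm of [9], called GNEW in [8], has parameters $\beta,\gamma,\sigma\in(0,1)$ and starts from some $x^0\in S$. It generates

$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^k=N(x^k)-x^k,$$

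where the step size $\alpha_k$ is chosen by one of two rules.

**Rule A** (from [9]). Take $\alpha_k=1$ if $f(N(x^k))\le\gamma f(x^k)$. Otherwise take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k)-f(x^k+\alpha d^k)\ge-\sigma\alpha\langle\nabla f(x^k),d^k\rangle$.

**Rule B** (from [8]). Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k)-f(x^k+\alpha d^k)\ge\sigma\alpha c\|d^k\|^2$.

If $F$ is strongly monotone on $S$ with modulus $\mu$ and $\|G\|<2\mu$, then the iterates under Rule A converge to the unique solution from every $x^0\in S$ [9, Theorem 4.1]. It is noted in [8] that a similar argument covers Rule B. Our proofs concern the local behavior and do not use these results.

## 3. Main Results

We work in the setting of [8, Section 3]. Thus $x^*$ solves (1.1), and $X$ is a neighborhood of $x^*$ on which $\nabla F$ is positive definite, so that $N(x)$ is uniquely defined for $x\in X$. Newton's method is assumed to converge quadratically on $X$, in the sense that for some $\zeta>0$,

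$$N(x)\in X,\qquad \|N(x)-x^*\|\le\zeta\|x-x^*\|^2,\qquad \zeta\|x-x^*\|<1\qquad\text{for all }x\in X. \tag{3.1}$$

Since $X$ is bounded, we may fix $L>0$ such that $F$ is $L$-Lipschitz on $X$ and $\|\nabla F\|\le L$ on $X$. We do not assume that $\nabla F$ is Lipschitz continuous.

The following lemma is the substitution announced in the introduction.

**Lemma 3.1** *For $x\in X$, put*

$$z=N(x),\qquad r=F(z)-F(x)-\nabla F(x)^T(z-x),\qquad p=z-H(z).$$

*Then*

$$f(z)\le\langle r,p\rangle-\tfrac12\|p\|_G^2. \tag{3.2}$$

**Proof.** With $y=H(z)$, inequality (1.2) reads $\langle F(z)-r,p\rangle\le0$. Since $f(z)=\langle F(z),p\rangle-\frac12\|p\|_G^2$, this is (3.2). $\square$

We can now prove the main theorem of [8].

**Theorem 3.1** *Let $F$ be continuously differentiable, let $\nabla F$ be positive definite on a neighborhood $X$ of a solution $x^*$ of (1.1), and let (3.1) hold. Then there is a constant $L'>0$ such that*

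$$f(N(x))\le L'\|x-x^*\|^3\quad\text{for all }x\in X.$$

**Proof.** The mapping $u\mapsto u-H(u)$ vanishes at $x^*$. It is Lipschitz on $X$, say with constant $K$, because $F$ and the projection are. By (3.1) we have $z\in X$ and $\|z-x^*\|\le\|x-x^*\|$, and therefore

$$\|p\|\le K\|z-x^*\|\le K\zeta\|x-x^*\|^2,\qquad \|r\|\le2L\|z-x\|\le4L\|x-x^*\|.$$

Now (3.2) gives $f(z)\le\|r\|\,\|p\|\le4KL\zeta\|x-x^*\|^3$. $\square$

One may take $K=1+(\|G\|\,\|G^{-1}\|)^{1/2}(1+L\|G^{-1}\|)$.

**Remark 3.1** The ingredients of this proof are known. The Lipschitz estimate for $H$ is standard and is also a step in the proof of (1.4) in [8]. Viewing a Newton point as an approximate solution, with the linearization error as its defect, is a familiar device; see Solodov and Svaiter [7]. In the analysis of higher-order methods on bounded sets, for example by Lin and Jordan [3], the unregularized gap is estimated by such a defect times the diameter of $S$. In Lemma 3.1 the projection residual takes the place of the diameter, and this supplies the two further powers of $\|x-x^*\|$. $\square$

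The proof of Theorem 3.1 discarded the negative term in (3.2). If we keep it and maximize over $p$, we obtain

$$f(N(x))\le\tfrac12\langle r,G^{-1}r\rangle\le\tfrac12\|G^{-1}\|\,\|r\|^2. \tag{3.3}$$

This settles both step size rules together, and recovers Corollaries 3.1 and 3.2 of [8].

**Corollary 3.1** *In addition to the assumptions of Theorem 3.1, let $F$ be strongly monotone on $S\cap X$ with modulus $\mu$, and let $\|G\|<2\mu$. Then, for any $\gamma,\sigma\in(0,1)$, all $x\in S$ sufficiently close to $x^*$ satisfy*

$$f(N(x))\le\gamma f(x)\qquad\text{and}\qquad f(x)-f(N(x))\ge\sigma c\|N(x)-x\|^2. \tag{3.4}$$

*Consequently, if a sequence generated by GNEW with Rule A or Rule B converges to $x^*$, then $\alpha_k=1$ and $\|x^{k+1}-x^*\|\le\zeta\|x^k-x^*\|^2$ for all large $k$.*

**Proof.** Let $x\in S$ be interior to $X$, and put $d=N(x)-x$. For small $t>0$ we have $x+td\in S\cap X$. Applying strong monotonicity to $x$ and $x+td$ and letting $t\downarrow0$ gives $\langle\nabla F(x)^Td,d\rangle\ge\mu\|d\|^2$. Taking $y=N(x)$ in (2.1) and then $y=x$ in (1.2), we get

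$$f(x)\ge-\langle F(x),d\rangle-\tfrac12\|d\|_G^2\ge\langle\nabla F(x)^Td,d\rangle-\tfrac12\|d\|_G^2\ge c\|d\|^2. \tag{3.5}$$

On the other hand,

$$\|r\|\le\|d\|\max_{0\le t\le1}\|\nabla F(x+td)-\nabla F(x)\|.$$

The maximum tends to zero as $x\to x^*$, because $N(x)\to x^*$ and $\nabla F$ is continuous. Since $c>0$, it follows from (3.3) that

$$f(N(x))\le\min\{\gamma,1-\sigma\}\,c\|d\|^2$$

for $x$ near $x^*$. Together with (3.5), this proves (3.4).

The iterates of GNEW stay in $S$ by convexity, and the two inequalities in (3.4) are the tests for $\alpha_k=1$ in Rules A and B. Hence $x^{k+1}=N(x^k)$ for large $k$, and (3.1) gives the rate. $\square$

**Remark 3.2** Inequality (3.5) is the analogue, with $N(x)$ in place of $x^*$, of the bound $f(x)\ge c\|x-x^*\|^2$ in [9, Proposition 3.4]. The proof of (3.4) uses only $N(x)\to x^*$, and not the quadratic rate in (3.1). $\square$

## 4. Concluding Remarks

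The cubic bound and the two unit step results of [8] all come from inequality (3.2), which holds on any closed convex set and involves no complementarity condition. Dropping its quadratic term gives the cubic bound, and keeping that term gives the acceptance of the unit step.

With more smoothness, the same inequality gives a higher order. Suppose, in addition to the assumptions of Theorem 3.1, that $\nabla F$ is $\Lambda$-Lipschitz on a ball containing $X$. Then $\|r\|\le\frac{\Lambda}{2}\|N(x)-x\|^2\le2\Lambda\|x-x^*\|^2$, and (3.3) yields

$$f(N(x))\le2\Lambda^2\|G^{-1}\|\,\|x-x^*\|^4\quad\text{for all }x\in X.$$
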